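# On the Divergence of Central Paths over Symmetric Cones of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the convergence theory of Ramírez and Sossa for primal central paths extends when the symmetric cone has finite rank but infinite dimension. The barriers are spectral functions generated by a scalar function $v$, and all problems have a bounded feasible set with a Slater point. We exhibit a linear problem over two Lorentz cones in Hilbert space whose logarithmic central path does not converge, even weakly. Over any cone with at least two infinite-dimensional Lorentz factors, all paths converge if and only if $sv'(s)\to0$ as $s\downarrow0$. All paths of strictly complementary problems over such a cone converge if and only if $sv'(s)$ stays bounded. With at most one such factor, linear problems reduce to finite dimension. Finally, with two such factors and a finite-dimensional one, every continuum in the relative interior of a compact spectrahedron occurs as the set of limit points of a logarithmic central path.

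**Keywords** Symmetric cone programming · Central paths · Jordan algebras of finite rank · Strict complementarity · Counterexamples

**Mathematics Subject Classification** 90C25 · 90C48 · 90C51 · 17C65

## 1 Introduction

A symmetric cone has two measures of size: its dimension and its rank. The standard iteration bounds for interior-point methods involve the rank and not the dimension. Faybusovich and Tsuchiya [1] accordingly extended primal–dual methods to infinite-dimensional Jordan algebras of finite rank. This setting covers problems with finitely many second-order cone constraints in a Hilbert space, as they arise in optimal control.

In finite dimension, the logarithmic central path of a linear problem converges. The proofs that avoid strict complementarity rely on real algebraic or analytic geometry; see [2,3], and [4] for quantitative versions. The divergent paths of Gilbert, Gonzaga and Karas [5] and of Bolte and Pauwels [6] use specially constructed convex functions as the objective or the barrier.

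Ramírez and Sossa [7] treat the barriers $\sum_i v(\lambda_i(x))$ on a Euclidean Jordan algebra (EJA) for a broad class of functions $v$. They prove convergence when $v(0)$ is finite [7, Theorem 5.1], and they address analytic barriers through a curve selection lemma [7, Proposition 4.3]. They also relate the limit points to the solution set when $-sv'(s)$ is bounded near zero, which is their hypothesis (H.3). For the logarithm, they place the limit points in the relative interior of that set [7, Theorem 5.2]. Apart from compactness and curve selection, their arguments handle finitely many eigenvalues and make no use of the dimension.

Here we ask which of these conclusions follow from finiteness of the rank alone. For primal paths of problems with a bounded feasible set and a Slater point, we obtain the following answers.

- There is one explicit linear problem of rank four whose central path fails to converge weakly for every barrier with $sv'(s)\not\to0$. This includes the standard logarithmic barrier (Theorem 5.1).
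- If the cone has at least two infinite-dimensional Lorentz factors, then $sv'(s)\to0$ is necessary and sufficient for the convergence of all paths. For strictly complementary problems, the necessary and sufficient condition is (H.3) (Theorem 5.3).
- If it has at most one such factor, then the path of a linear problem lies in a finite-dimensional subalgebra (Proposition 3.2).
- For the logarithm, localization in the relative interior is the best possible. Any compact connected subset of the relative interior of a compact spectrahedron is the set of limit points for some linear problem having an affine copy of that spectrahedron as its solution set (Theorem 6.1).

We know of no earlier example of a divergent logarithmic central path for a linear problem with a bounded feasible set over a symmetric cone of finite rank.

Section 2 fixes the notation, and Sect. 3 gives the basic properties of the paths. Section 4 proves the sufficient conditions for convergence, and Sect. 5 shows that they are necessary. Section 6 describes the possible sets of limit points.

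## 2 Preliminaries

### 2.1 Jordan Algebras of Finite Rank

We use the standard theory of EJAs [8], always with the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For a real Hilbert space $H$, the *Lorentz algebra* $\mathbb Q(H)$ is $\mathbb R\times\mathbb R\times H$ with the product
$$(\alpha,\beta,u)\circ(\alpha',\beta',u')=\Big(\alpha\alpha'+\langle u,u'\rangle,\ \beta\beta'+\langle u,u'\rangle,\ \tfrac{\alpha+\beta}2u'+\tfrac{\alpha'+\beta'}2u\Big).$$
Its inner product is $\alpha\alpha'+\beta\beta'+2\langle u,u'\rangle$. The eigenvalues $\lambda_-\le\lambda_+$ of $(\alpha,\beta,u)$ are the roots of
$$(\lambda-\alpha)(\lambda-\beta)=\|u\|^2,\tag{1}$$
and the cone of squares is given by $\alpha,\beta\ge0$ and $\|u\|^2\le\alpha\beta$.

By an *algebra of finite rank* we mean
$$\mathbb V=\mathbb V_0\oplus\mathbb Q(H_1)\oplus\dots\oplus\mathbb Q(H_k),\qquad k\ge0,$$
where $\mathbb V_0$ is an EJA, possibly zero, and each $H_i$ is infinite-dimensional. See [1,9] for intrinsic descriptions. We write $r$ for the rank, $e$ for the unit and $\mathcal K$ for the cone of squares.

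Any finitely many elements of $\mathbb V$ lie in an EJA of rank $r$, obtained by replacing each $H_i$ with a finite-dimensional subspace. Identities and inequalities valid in EJAs therefore hold in $\mathbb V$.

For example, if $\{c_i\}$ and $\{d_j\}$ are Jordan frames, then the matrix $\pi_{ij}:=\langle c_i,d_j\rangle$ is doubly stochastic. As in the usual proof of Klein's trace inequality, this gives
$$\Big\langle\sum_i\alpha_ic_i-\sum_j\beta_jd_j,\ \sum_i\alpha_i'c_i-\sum_j\beta_j'd_j\Big\rangle=\sum_{i,j}(\alpha_i-\beta_j)(\alpha_i'-\beta_j')\pi_{ij}.\tag{2}$$

For an idempotent $c$, let $P_\ell$ be the orthogonal projection onto the Peirce space $\mathbb V(c,\ell):=\{x:c\circ x=\ell x\}$, where $\ell\in\{0,\frac12,1\}$. The maps $P_0$ and $P_1$ send $\mathcal K$ into itself. Each factor $\mathbb Q(H_i)$ contributes to $\mathbb V(c,0)$ either the whole factor or a space of dimension at most one, and the same is true for $\mathbb V(c,1)$. Both spaces are thus algebras of finite rank.

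### 2.2 Barrier Functions

As in [7], $\mathcal C$ consists of the lower semicontinuous convex functions $v$ with $]0,\infty[\,\subseteq\operatorname{dom}v\subseteq[0,\infty[$ that are of class $C^2$ on $]0,\infty[$, with $v''>0$ and $v'(0^+)=-\infty$. We put
$$\Psi_v(x):=\sum_{i=1}^rv(\lambda_i(x)),\qquad w:=-v'.$$
The function $\Psi_v$ is lower semicontinuous because the eigenvalues are continuous. By [7, Proposition 2.3], applied in finite-dimensional subalgebras, it is convex, and it is strictly convex on $\operatorname{int}\mathcal K$. Its gradient at $x=\sum\lambda_ic_i\in\operatorname{int}\mathcal K$ is $-w(x)$, where $w(x):=\sum w(\lambda_i)c_i$.

We consider two hypotheses. The second keeps its label from [7].

**(H.0)** $\lim_{s\downarrow0}sw(s)=0$.

**(H.3)** $\limsup_{s\downarrow0}sw(s)<\infty$.

*Example 2.1* If $v(0)$ is finite, then (H.0) holds, since $0<sw(s)\le v(0)-v(s)$ for small $s$. It also holds for $w(s)=1/(s\log(3+1/s))$, although then $v(0)=+\infty$. The barriers $-\log s$ and $s-\log s$ satisfy (H.3) but not (H.0). The barrier $1/s$ satisfies neither.

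Let $\Delta(s,t):=(w(s)-w(t))/(t-s)$, with $\Delta(s,s):=v''(s)$. This function is continuous and positive on $]0,\infty[^2$. It tends to $+\infty$ as $s\downarrow0$, uniformly for $t$ in compact subsets of $]0,\infty[$. Hence
$$\inf\{\Delta(s,t):0<s\le R,\ \delta\le t\le R\}>0\qquad(0<\delta\le R).\tag{3}$$

For $x$ in the interior of the cone of $\mathbb Q(H)$, set $\omega(x):=\Delta(\lambda_-,\lambda_+)>0$. Linear interpolation of $w$ at the two eigenvalues gives
$$w(x)=w(\lambda_+)\,e+\omega(x)\,(\lambda_+e-x).\tag{4}$$
In particular, the $H$-component of $w(\alpha,\beta,u)$ is $-\omega u$.

## 3 Central Paths

Throughout, a *problem over* $\mathbb V$ is
$$\min\{f(x):x\in F_P\},\qquad F_P:=\mathcal L\cap\mathcal K,\tag{P}$$
under the following assumptions.

**(A.1)** $f:\mathbb V\to\mathbb R$ is convex and continuous.

**(A.2)** $\mathcal L$ is a closed affine subspace that meets $\operatorname{int}\mathcal K$.

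**(A.3)** $F_P$ is bounded.

The problem is *linear* if $f$ is linear. Since $F_P$ is weakly compact, the solution set $S_P$ is nonempty. Let $f^*$ be the optimal value. The set of optimal dual slacks is
$$S_D:=\{s\in\mathcal K:f(y)\ge f^*+\langle s,y\rangle\ \text{ for all }y\in\mathcal L\}.$$
The problem is *strictly complementary* if $\bar x+\bar s\in\operatorname{int}\mathcal K$ for some $\bar x\in S_P$ and $\bar s\in S_D$. The *central path* consists of the minimizers $x(\mu)$ of $f+\mu\Psi_v$ on $F_P$, for $\mu>0$.

**Proposition 3.1** *Let $v\in\mathcal C$. The point $x(\mu)$ exists, is unique, lies in $\operatorname{int}\mathcal K$ and satisfies*
$$f(y)-f(x(\mu))\ge\mu\langle w(x(\mu)),y-x(\mu)\rangle\qquad\forall y\in\mathcal L.\tag{5}$$
*The path is norm continuous. As $\mu\downarrow0$, one has $f(x(\mu))\to f^*$, and all weak limit points belong to $S_P$. These statements also hold if $\mathcal L$ in (A.2) is only closed and convex.*

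*Proof* Existence follows from weak compactness and weak lower semicontinuity. Restrict the problem to a finite-dimensional subalgebra as in Sect. 2.1 that contains a minimizer, the point $y$ and a point of $\mathcal L\cap\operatorname{int}\mathcal K$. There the subdifferential sum rule applies. Moreover, $\Psi_v$ has no subgradient on the boundary of the cone, because its gradient blows up there [10, Theorems 23.8 and 26.1]. Thus the minimizer is interior and satisfies (5). Strict convexity gives uniqueness.

For $y\in\mathcal L\cap\operatorname{int}\mathcal K$ we have
$$f^*\le f(x(\mu))\le f(y)+\mu\big(\Psi_v(y)-\inf_{F_P}\Psi_v\big).$$
Such points $y$ are dense in $F_P$. Therefore $f(x(\mu))\to f^*$, and the weak limit points are optimal. The same estimate shows that $f(x(\cdot))$ is locally bounded.

Finally, fix $x=x(\mu)$ and let $x'=x(\mu')$. By (2), (3) and two applications of (5), there is $\nu>0$, independent of $\mu'$, such that
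$$\nu\|x'-x\|^2\le\langle w(x)-w(x'),x'-x\rangle\le(1/\mu-1/\mu')\,(f(x')-f(x)).$$
This proves continuity. □

For a linear problem, (5) implies
$$\langle w(x(\mu)),h\rangle=0\qquad\text{whenever }h\in\mathcal L-\mathcal L\text{ and }f(h)=0.\tag{6}$$
It follows that a single infinite-dimensional factor creates no new behavior.

**Proposition 3.2** *Suppose that $k\le1$ and that (P) is linear. Then its central path is the central path of a linear problem over a finite-dimensional subalgebra. If $v'$ is semialgebraic, the path converges in norm as $\mu\downarrow0$.*

*Proof* The first claim is trivial for $k=0$. For $k=1$, regard $H_1$ as a subspace of $\mathbb V$ of finite codimension. Put $L:=\mathcal L-\mathcal L$ and $L_0:=L\cap H_1\cap\ker f$. Then $L_0$ is closed and has finite codimension in $L$.

By (4) and (6), $x(\mu)\perp L_0$. So the path lies in the finite-dimensional affine space $\mathcal L\cap L_0^\perp$, and we may restrict (P) to a finite-dimensional subalgebra containing this space.

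If $v'$ is semialgebraic, then the optimality condition (5) of the restricted problem defines a bounded semialgebraic curve. Its coordinates are monotone near $\mu=0$, so it converges. □

## 4 Sufficient Conditions for Convergence

Choose an element of $S_P$ of maximal rank $r_0$. Let $c$ be the sum of the idempotents that correspond to its positive eigenvalues. Then $S_P\subset\mathbb V(c,1)$, since otherwise a midpoint of two solutions would have larger rank.

Apply Proposition 3.1 in the algebra $\mathbb V(c,1)$, with zero objective and with $S_P$ in place of $\mathcal L$. The barrier of that algebra has a unique minimizer $\hat x$ on $S_P$, which we call the *$v$-center* of $S_P$. For a suitable Jordan frame $\{d_j\}$ of $\mathbb V$, we have $c=\sum_{j\le r_0}d_j$ and $\hat x=\sum_{j\le r_0}\eta_jd_j$ with $\eta_j>0$. Moreover,
$$\langle\hat w,y-\hat x\rangle\le0\quad\forall y\in S_P,\qquad\text{where }\hat w:=\sum_{j\le r_0}w(\eta_j)d_j.\tag{7}$$
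If $r_0=0$, we take $\hat x=\hat w=0$.

**Theorem 4.1** *Let $v\in\mathcal C$. The central path of (P) converges in norm to $\hat x$ as $\mu\downarrow0$ in each of the following cases:*

(a) *$v$ satisfies (H.0);*

(b) *$v$ satisfies (H.3) and (P) is strictly complementary.*

*Proof* Let $R$ bound the eigenvalues of all points of $F_P$. Write $x=x(\mu)=\sum\lambda_ic_i$ and $c':=e-c$, and put
$$T:=\langle x\circ w(x),c'\rangle,\qquad\gamma:=\frac{f(x)-f^*}{\mu}\ge0.$$

*Part 1: a common estimate.* Identity (2) gives
$$\langle w(x)-\hat w,\hat x-x\rangle=\sum_i\sum_{j\le r_0}\Delta(\lambda_i,\eta_j)(\lambda_i-\eta_j)^2\pi_{ij}-T,$$
$$\|x-\hat x\|^2=\sum_i\sum_{j\le r_0}(\lambda_i-\eta_j)^2\pi_{ij}+\langle x^2,c'\rangle.$$
By (5), $\langle w(x),\hat x-x\rangle\le-\gamma$. Using (3), we find $\nu>0$, independent of $\mu$, such that
$$\nu\|x-\hat x\|^2\le\nu R\langle x,c'\rangle+\langle\hat w,x-\hat x\rangle+T-\gamma.$$
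All weak limit points of the path lie in $S_P\subset\mathbb V(c,1)$. Hence $\langle x,c'\rangle\to0$, and (7) gives $\limsup\langle\hat w,x-\hat x\rangle\le0$. It remains to prove
$$\limsup_{\mu\downarrow0}\,(T-\gamma)\le0.\tag{8}$$

*Part 2: case (a).* For every $\epsilon>0$ there is $C_\epsilon$ such that $\lambda w(\lambda)\le\epsilon+C_\epsilon\lambda$ on $]0,R]$. Thus $T\le r\epsilon+C_\epsilon\langle x,c'\rangle$, and (8) follows.

*Part 3: case (b).* Put $s=s(\mu):=\mu w(x)$. By (H.3), $\langle w(x),x\rangle$ is bounded. Also, $w(x)-w(R)e\in\mathcal K$. These two facts show that $\gamma\le\langle w(x),x-\hat x\rangle$ is bounded. Together with (5) at a fixed $y\in\mathcal L\cap\operatorname{int}\mathcal K$, they show that $s(\mu)$ is bounded as $\mu\downarrow0$.

It suffices to prove (8) along sequences $\mu\downarrow0$ for which $s(\mu)$ has a weak limit $s^*$. Such a limit lies in $\mathcal K$, and passing to the limit in (5) gives $s^*\in S_D$.

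Every element of $S_D$ is orthogonal to $\hat x$ and hence belongs to $\mathbb V(c,0)$. Take a strictly complementary pair and $\delta>0$ with $\bar x+\bar s-\delta e\in\mathcal K$. Applying $P_0$ gives $\bar s-\delta c'\in\mathcal K$. Consequently,
$$\delta\|P_0x\|\le\delta\langle x,c'\rangle\le\langle\bar s,x\rangle\le\mu\gamma,$$
so $P_0x/\mu$ is bounded.

Consider the symmetric matrix $N_{ij}:=\langle P_{1/2}c_i,c_j\rangle$. Its row sums vanish because $P_{1/2}e=0$. For $i\ne j$, we have $N_{ij}=-\langle(P_0+P_1)c_i,c_j\rangle\le0$. Since $w$ is decreasing,
$$\langle P_{1/2}x,w(x)\rangle=-\tfrac12\sum_{i\ne j}N_{ij}(\lambda_i-\lambda_j)\big(w(\lambda_i)-w(\lambda_j)\big)\le0.$$
Therefore
$$\mu T=\langle x\circ c',s\rangle=\langle P_0x,s\rangle+\tfrac12\langle P_{1/2}x,s\rangle\le\langle P_0x,s\rangle.$$
On the other hand, $\mu\gamma\ge\langle x,s^*\rangle=\langle P_0x,s^*\rangle$. Hence
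$$T-\gamma\le\langle P_0x/\mu,\ s-s^*\rangle.\tag{9}$$

The space $\mathbb V(c,0)$ is the orthogonal sum of a finite-dimensional space and those $H_i$ for which $c$ has zero component in $\mathbb Q(H_i)$. The contribution of the finite-dimensional space to (9) tends to zero.

For each of these $H_i$, let $h$, $g$ and $g^*$ be the $H_i$-components of $x/\mu$, $s$ and $s^*$. By (4), $g$ is a negative multiple of $h$, so
$$\langle h,g-g^*\rangle\le\|h\|\,(\|g^*\|-\|g\|).$$
Here $h$ is bounded and $\liminf\|g\|\ge\|g^*\|$. This proves (8). □

*Remark 4.1* For bounded feasible sets, case (a) extends [7, Theorem 5.1], and case (b) contains the primal half of the conjecture in [7, Remark 5.2]. Testing the optimality condition against a strictly complementary pair is a classical idea; see [11,12]. The last step of the proof replaces the compactness available in finite dimension.

## 5 Divergent Central Paths

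In this section, $\mathbb V=\mathbb Q(\ell^2)\oplus\mathbb Q(\ell^2)$ unless stated otherwise, and $b:=(2^{-j})_{j\ge1}$. We denote by $\omega_1$ and $\omega_2$ the values of $\omega$ at the two blocks of $x(\mu)$.

### 5.1 One Problem for All Barriers

Let $A:=\operatorname{diag}(4^{-j})_{j\ge1}$, and consider
$$\min\Big\{z:\ \big((a,z,Au),\,(a',t,u)\big)\in\mathcal K,\quad t=\langle b,u\rangle,\quad a+a'+z+t=1\Big\}.\tag{E}$$
Feasible points have trace one, so $F_P$ is bounded. A Slater point is obtained with $a=z=1/4$ and $u$ a small positive multiple of $b$. The solution set is the segment
$$\big\{\big((a,0,0),(1-a,0,0)\big):0\le a\le1\big\}.$$

Halická, de Klerk and Roos [2] observed that, without strict complementarity, entries tending to zero can displace the limit of the path. In (E), the two cones push $a$ in opposite directions. Their relative strength is governed by the functions
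$$\varphi(\rho):=\rho\langle(A^2+\rho)^{-1}b,b\rangle=\sum_{j\ge1}\frac{4^{-j}\rho}{16^{-j}+\rho},\qquad\theta(\rho):=\frac{\rho\varphi'(\rho)}{\varphi(\rho)}\qquad(\rho>0).$$
Resolvent expressions of this kind are familiar from Tikhonov regularization [13]. We write $\asymp$ for equality up to factors bounded above and away from zero.

**Lemma 5.1** *The function $\varphi$ is increasing, and $\sup\theta<1$. As $\rho\downarrow0$,*
$$\varphi(\rho)\asymp\sqrt\rho,\qquad\theta(\rho)=\theta_\infty(\rho)+o(1),$$
*where $\theta_\infty:\,]0,\infty[\,\to\,]0,1[$ is continuous, satisfies $\theta_\infty(16\rho)=\theta_\infty(\rho)$, and takes values on both sides of $1/2$.*

*Proof* Let $\varphi_\infty$ be the same series summed over $j\in\mathbb Z$, and put $\theta_\infty:=\rho\varphi_\infty'/\varphi_\infty$. Shifting the index gives $\varphi_\infty(16\rho)=4\varphi_\infty(\rho)$. Thus $\varphi_\infty\asymp\sqrt\rho$ and $\theta_\infty(16\rho)=\theta_\infty(\rho)$. The terms with $j\le0$ contribute $O(\rho)$ to both $\varphi_\infty$ and $\rho\varphi_\infty'$, which proves the asymptotic formulas.

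Both $\theta$ and $\theta_\infty$ are weighted means of the numbers $16^{-j}/(16^{-j}+\rho)$, so their values lie in $]0,1[$. Moreover, $\theta(\rho)\to0$ as $\rho\to\infty$. Together with the behavior at zero, this gives $\sup\theta<1$.

Finally, the periodic function
$$h(\tau):=\exp(-\tau)\,\varphi_\infty(\exp2\tau)=\tfrac12\sum_{j\in\mathbb Z}\operatorname{sech}(\tau+j\log4)$$
is not constant. Indeed, its Fourier coefficients are positive multiples of values of the Fourier transform of $\operatorname{sech}$, which is $\pi\operatorname{sech}(\pi\xi/2)>0$. So $h'$ takes both signs, and $\theta_\infty(\exp2\tau)=\frac12+h'(\tau)/(2h(\tau))$. □

**Theorem 5.1** *Let $v\in\mathcal C$. If $v$ does not satisfy (H.0), then the coordinate $a(\mu)$ of the central path of (E) has no limit as $\mu\downarrow0$. In particular, the path does not converge weakly.*

*Proof* We assume that $a(\mu)\to a^*$ and derive (H.0).

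Along the path, $z\to0$ and $\|Au\|^2\le z$. Since $u$ is bounded and each of its coordinates tends to zero, $u\to0$ weakly. Hence $t\to0$ and $\|u\|^2\le t\to0$. The larger eigenvalues $\lambda$ and $\lambda'$ of the two blocks therefore tend to $a^*$ and $1-a^*$, respectively.

*Part 1: the optimality conditions.* In (6), vary $u$ by $h\in\ell^2$, $t$ by $\langle b,h\rangle$ and $a'$ by $-\langle b,h\rangle$. By (4),
$$2\omega_1A^2u+2\omega_2u=\omega_2(a'-t)\,b.\tag{10}$$
With $\rho:=\omega_2/\omega_1$, this gives
$$u=\tfrac12(a'-t)\,\rho(A^2+\rho)^{-1}b,\qquad t=\tfrac12(a'-t)\,\varphi(\rho).\tag{11}$$
In particular, $a'>t$ and $u\neq0$. Put $\Pi:=\omega_1\|Au\|^2+\omega_2\|u\|^2>0$. From (10) and (11),
$$\Pi=\tfrac12\omega_2(a'-t)t,\qquad\omega_1\|Au\|^2=\theta(\rho)\Pi,\qquad\omega_2\|u\|^2=(1-\theta(\rho))\Pi.\tag{12}$$

Next, vary $(a,a')$ in the direction $(1,-1)$. This gives
$$w(\lambda)+\omega_1(\lambda-a)=w(\lambda')+\omega_2(\lambda'-a').$$
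By (1) and (12), it can be rewritten as
$$\Pi\left[\frac{\theta(\rho)}{\lambda-z}-\frac{1-\theta(\rho)}{\lambda'-t}\right]=w(\lambda')-w(\lambda),\tag{13}$$
where both denominators are positive.

*Part 2: $0<a^*<1$.* If $a^*=1$, the right-hand side of (13) tends to $+\infty$. The bracket tends to $-\infty$ because $\sup\theta<1$, which is impossible.

Thus $a^*<1$. By (11) and Lemma 5.1, $\rho\to0$ and $t\asymp\sqrt\rho$. In particular, $\theta(\rho)$ stays away from zero. If $a^*=0$, the right-hand side of (13) tends to $-\infty$ and the bracket to $+\infty$, which is again impossible.

*Part 3: conclusion.* Choose $\rho_0$ with $\theta_\infty(\rho_0)<1/2$ if $a^*\ge1/2$, and with $\theta_\infty(\rho_0)>1/2$ otherwise. Since $\rho(\mu)$ is continuous and tends to zero, there are $\mu_n\to0$ with $\rho(\mu_n)=16^{-n}\rho_0$ for all large $n$. Along this sequence, the bracket and the right-hand side of (13) tend respectively to
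$$\frac{\theta_\infty(\rho_0)-a^*}{a^*(1-a^*)}\ne0\qquad\text{and}\qquad w(1-a^*)-w(a^*).$$
The product of these two numbers is nonpositive. Since $\Pi>0$, it follows that $\Pi(\mu_n)\to0$.

The smaller eigenvalue of the second block is at most $t$, the larger is at least $a'$, and their difference is at most one. Thus $\omega_2\ge w(t)-w(a')$. By (12), $t_nw(t_n)\to0$, where $t_n:=t(\mu_n)\asymp4^{-n}$.

There is a constant $C$ such that every small $s>0$ satisfies $t_n\le s\le Ct_n$ for some $n$, and $n\to\infty$ as $s\downarrow0$. Then $0<sw(s)\le Ct_nw(t_n)$, which proves (H.0). □

*Remark 5.1* For $v=-\log$ the oscillation is explicit. Here $\omega=1/\det$, and the conditions of Part 1 reduce to
$$\Pi=\frac1{1+\theta(\rho)+\varphi(\rho)},\qquad\frac a{a'}=\frac{1+2\theta(\rho)+\varphi(\rho)}{2+\varphi(\rho)}=\frac12+\theta_\infty(\rho)+o(1).$$
The path approaches the solution segment in norm while moving back and forth along it. Since the trace is constant on $F_P$, the barrier $s-\log s$ has the same path.

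The example also limits what can be proved in the finite-dimensional setting of [7]. Let $(\mathrm E_n)$ be (E) with the restriction $u_j=0$ for $j>n$. This is a linear problem over an EJA of rank four, and its feasible set lies in the unit ball.

**Corollary 5.1** *Suppose that $v\in\mathcal C$ does not satisfy (H.0). There is $\delta>0$ with the following property. For every $M$ and all sufficiently large $n$, the coordinate $a$ on the central path of $(\mathrm E_n)$ changes by at least $\delta$ on each of $M$ consecutive parameter intervals. In particular, the lengths of these paths tend to infinity.*

*Proof* Fix $\mu$. Truncate the vector $u(\mu)$ of (E), and adjust $t$ and $a'$ accordingly. For large $n$, this yields feasible points of $(\mathrm E_n)$ that converge in norm to the interior point $x(\mu)$. The optimal values of the barrier problems therefore converge to that of (E).

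By weak lower semicontinuity and uniqueness, the central points of $(\mathrm E_n)$ converge weakly to $x(\mu)$. Apply this at $M+1$ parameters at which $a(\mu)$ is alternately close to its upper and lower limits. □

### 5.2 Strictly Complementary Problems

**Theorem 5.2** *If $v\in\mathcal C$ does not satisfy (H.3), then there is a strictly complementary linear problem over $\mathbb Q(\ell^2)\oplus\mathbb Q(\ell^2)$ whose central path does not converge weakly.*

*Proof* We use two consequences of the failure of (H.3). First, there is $\sigma>0$ with
$$2w(2\sigma)\ne w(\sigma).\tag{14}$$
Otherwise, the continuous function $sw(s)$ would be invariant under doubling, and hence bounded. Second,
$$\limsup_{s\downarrow0}\,s\,\big(w(s)-w(\kappa s)\big)=+\infty\qquad\text{for every }\kappa>1.\tag{15}$$
Otherwise, $w(s)-w(\kappa s)\le C/s$ on $]0,1]$. Summing along $s,\kappa s,\kappa^2s,\dots$ would then give $w(s)\le w(1)+C'/s$.

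*Part 1: the problem.* Let $A=\operatorname{diag}(\alpha_j)$, where the positive decreasing sequence $(\alpha_j)$ is chosen below. Consider
$$\min\Big\{y:\ \big((a,a',u),\,(y,y,g)\big)\in\mathcal K,\quad g=yb-Au,\quad a+2a'+y=4\sigma\Big\}.$$
On the feasible set, all eigenvalues are at most $8\sigma$, and $\|u\|^2\le aa'\le2\sigma^2$. The points
$$x^y:=\big((2\sigma-y/2,\ \sigma-y/4,\ 0),\ (y,y,yb)\big)$$
do not depend on $A$. They are strictly feasible for $0<y<4\sigma$, because $\|b\|<1$. The point $x^0$ and the dual slack $(0,(\frac12,\frac12,0))$ form a strictly complementary pair.

Let $\lambda_-\le\lambda_+$ be the eigenvalues of the first block of $x(\mu)$. For small $\mu$ we have $y\le\sigma$, and then $\lambda_+\in[\sigma,4\sigma]$. Varying $(a,a')$ in the direction $(2,-1)$ in (6), and using (4), gives
$$w(\lambda_+)=\omega_1\,(a-2a'+\lambda_-).\tag{16}$$
Varying $u$ gives $\omega_1u=\omega_2Ag$. With $\rho:=\omega_1/\omega_2$, we obtain
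$$u_j=\frac{y\alpha_jb_j}{\alpha_j^2+\rho},\qquad g_j=\frac{y\rho b_j}{\alpha_j^2+\rho}.\tag{17}$$

*Part 2: a bound independent of $A$.* Let $x=\sum\lambda_ic_i$ be a central point with objective value $y\in\,]0,4\sigma[$. By (6),
$$0=\langle w(x),x^y-x\rangle=\sum_{i=1}^4w(\lambda_i)\big(\langle c_i,x^y\rangle-\lambda_i\big).$$
Each $\langle c_i,x^y\rangle$ lies in $[\delta,8\sigma]$, where $\delta>0$ is the least eigenvalue of $x^y$. On $]0,8\sigma]\times[\delta,8\sigma]$, the function $(\lambda,\eta)\mapsto w(\lambda)(\eta-\lambda)$ is bounded below and tends uniformly to $+\infty$ as $\lambda\downarrow0$. Hence the $\lambda_i$ have a positive lower bound that does not depend on $A$. So there is $M(y)$, independent of $A$, with
$$\omega_2\|g\|\le\|w(x)\|\le M(y).\tag{18}$$

*Part 3: the choice of $A$.* We choose positive numbers $y_1<\sigma$ and $y_{j+1}\le y_j/2$ recursively, and set
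$$\alpha_j:=\frac{y_jb_j}{4\sigma},\qquad y_j':=\frac{y_jb_j}j.$$
By (15), the choices can be made so that, for every $j$,
$$b_j^2\,y_j\big[w(y_j)-w\big((1+b_j/2)y_j\big)\big]\ge j,\qquad\alpha_{j+1}M(y_j')\le1/j.\tag{19}$$
The function $y(\mu)$ is positive and continuous, and it tends to zero. For large $j$, it therefore takes the values $y_j$ and $y_j'$, at parameters tending to zero.

*Part 4: the levels $y_j$.* If $\rho\le\alpha_j^2$ at level $y_j$, then (17) gives $u_j\ge2\sigma$, which is infeasible. Hence $\rho>\alpha_j^2$, and $y_jb_j/2<\|g\|<y_j$. The second block has eigenvalues $y_j\pm\|g\|$, so (19) gives
$$\omega_1>\alpha_j^2\omega_2\ge\alpha_j^2\,\frac{w(y_j)-w((1+b_j/2)y_j)}{2y_j}\ge\frac j{32\sigma^2}.$$
Thus $\omega_1\to\infty$ along these levels, which forces $\lambda_-\to0$. By (16), $a-2a'\to0$. The linear constraint then gives $(a,a')\to(2\sigma,\sigma)$.

*Part 5: the levels $y_j'$.* For $l\le j$, formula (17) gives $0\le u_l\le y_j'b_l/\alpha_j=4\sigma b_l/j$. For the other coordinates, the equation $\omega_1u=\omega_2Ag$ together with (18) and (19) gives
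$$\|(u_l)_{l>j}\|\le\frac{\alpha_{j+1}M(y_j')}{\omega_1}\le\frac1{j\omega_1}.$$
By (3), $\omega_1$ stays away from zero. So $\|u\|\to0$ along these levels.

Suppose now that the path converges weakly. By Part 4, $(a,a')\to(2\sigma,\sigma)$ along the whole path. Along the levels $y_j'$, we then have $\lambda_+\to2\sigma$, $\lambda_-\to\sigma$ and $\omega_1\to(w(\sigma)-w(2\sigma))/\sigma$. Passing to the limit in (16) yields $2w(2\sigma)=w(\sigma)$, contrary to (14). □

### 5.3 The Exact Conditions

**Theorem 5.3** *Let $\mathbb V$ be an algebra of finite rank with $k$ infinite-dimensional Lorentz factors, and let $v\in\mathcal C$. Consider the problems over $\mathbb V$ that satisfy (A.1)–(A.3). In each statement, convergence may be understood either weakly or in norm.*

(a) *If $k\ge2$, the central paths of all problems converge if and only if (H.0) holds.*

(b) *If $k\ge2$, the central paths of all strictly complementary problems converge if and only if (H.3) holds.*

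(c) *If $v(s)$ is $-\log s$, $s-\log s$ or $1/s$, the central paths of all linear problems converge if and only if $k\le1$.*

*Statements (a) and (b) remain true when only linear problems are considered.*

*Proof* Theorem 4.1 and Proposition 3.2 give sufficiency, with convergence in norm. For necessity, embed $\ell^2$ isometrically in $H_1$ and $H_2$, and fix every other block at its unit. This transfers the problems of Theorems 5.1 and 5.2 to $\mathbb V$. It changes the barrier by a constant and preserves strict complementarity. □

## 6 Characterization of the Sets of Limit Points

Let $v=-\log$, and let (P) be linear. For $y\in S_P$, inequality (5) gives $\langle x(\mu)^{-1},y\rangle\le r$, and hence $rx(\mu)-y\in\mathcal K$. Every weak limit point $x^*$ therefore satisfies
$$x^*+(x^*-y)/r\in S_P\qquad\forall y\in S_P.$$
When $S_P$ has finite dimension, this means that $x^*\in\operatorname{ri}S_P$, as in [7, Theorem 5.2]. Since the path is bounded and continuous, its weak limit points then form a *continuum* in $\operatorname{ri}S_P$, that is, a nonempty compact connected set. The next theorem shows that there is no other restriction.

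**Theorem 6.1** *Let $\mathcal M$ be an affine subspace of an EJA that meets the interior of its cone. Suppose that the intersection $S$ of $\mathcal M$ with the cone is bounded, and let $\Gamma\subset\operatorname{ri}S$ be a continuum. Then there are an algebra $\mathbb V$ of finite rank with $k=2$, a linear problem over $\mathbb V$ and an injective affine map $J:\mathcal M\to\mathbb V$ such that:*

(a) *$S_P=J(S)$;*

(b) *the set of limit points of the logarithmic central path as $\mu\downarrow0$ is $J(\Gamma)$, in both the weak and the norm topology.*

*Proof* Let $d:=\dim\mathcal M$. Let $a_0,\dots,a_d$ be the barycentric coordinates on $\mathcal M$ of a simplex that contains $S$ in its relative interior. These affine functions are positive on $S$ and sum to one.

*Part 1: weighted centers.* For an integer $N\ge1$, put $M:=d+1+N/2$ and
$$\Omega:=\Big\{m\in\mathbb R^{d+1}:m_i>1\ \text{for all }i,\ \ \sum_im_i=M\Big\}.$$
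For $m\in\Omega$, let $\xi(m)$ be the unique maximizer of $\log\det\xi+\sum m_i\log a_i(\xi)$ on $\operatorname{ri}S$. It depends continuously on $m$, by the implicit function theorem.

The differentials of the $a_i$ span the linear forms on $\mathcal M-\mathcal M$, and their only linear relation is that they sum to zero. For $\xi\in\operatorname{ri}S$, there are therefore unique numbers $\beta_i(\xi)$, continuous in $\xi$, such that
$$D\log\det(\xi)+\sum_i\beta_i(\xi)\,Da_i=0\ \text{ on }\mathcal M-\mathcal M,\qquad\sum_i\beta_i(\xi)a_i(\xi)=0.$$
Put $\hat m_i(\xi):=a_i(\xi)(M+\beta_i(\xi))$. Fix $N$ so large that $\hat m$ maps the compact set $\operatorname{conv}\Gamma$ into $\Omega$. The first-order condition shows that $\xi(\hat m(\zeta))=\zeta$ for all $\zeta\in\operatorname{conv}\Gamma$.

Define $G:\Omega\to\,]0,\infty[^{d+1}$ by
$$G_i(m):=\frac{m_i}{(m_i-1)^2\,a_i(\xi(m))^2}.$$
We claim that
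$$G(m)\text{ and }G(m')\text{ are proportional only if }m=m'.\tag{20}$$
Let $\chi(s):=\log((s-1)^2/s)$, which is strictly increasing for $s>1$. Since $\sum(m_i-m_i')=0$, proportionality gives
$$\sum_i(m_i-m_i')\big(\chi(m_i)-\chi(m_i')\big)+2\sum_i(m_i-m_i')\log\frac{a_i(\xi(m))}{a_i(\xi(m'))}=0.$$
Adding the maximality inequalities for $\xi(m)$ and $\xi(m')$ shows that the second sum is nonnegative. The first sum is positive unless $m=m'$. This proves (20).

*Part 2: a slow curve.* Fix a point of $\Gamma$. Since $\Gamma$ is compact and connected, for each $n$ there is a closed polygon through this point whose edges have length at most $1/n$ and whose vertices form a $1/n$-net of $\Gamma$. Traverse these polygons in succession, spending at least unit time on the $n$th and moving along it with speed at most $1/n$.

This gives a continuous curve $\zeta:[0,\infty[\,\to\operatorname{conv}\Gamma$ whose set of limit points at infinity is $\Gamma$. The functions $g_i:=G_i\circ\hat m\circ\zeta$ are bounded above and away from zero. By uniform continuity, $g_i(T+h)-g_i(T)\to0$ as $T\to\infty$, for every fixed $h\in\mathbb R$.

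Let $H:=L^2(]0,1[)$, let $A$ be multiplication by the variable $\tau$, and put $b_i(\tau):=g_i(-\log\tau)^{1/2}$. Write $T:=-\frac12\log\rho$. The substitution $\tau=\sigma\sqrt\rho$ and dominated convergence give, as $\rho\downarrow0$,
$$\varphi_i(\rho):=\rho\langle(A^2+\rho)^{-1}b_i,b_i\rangle=\sqrt\rho\int_0^{1/\sqrt\rho}\frac{g_i(T-\log\sigma)}{1+\sigma^2}\,d\sigma=\frac\pi2\sqrt\rho\,\big(g_i(T)+o(1)\big).\tag{21}$$

*Part 3: the problem.* The variables are $\xi\in\mathcal M$, three real numbers $p,q,z$, and $u=(u_0,\dots,u_d)\in H^{d+1}$. Put $t_i:=\langle b_i,u_i\rangle$, and let $A$ act on $u$ componentwise. We minimize $z$, requiring each of the following blocks to lie in its cone:

- $\xi$, in the given EJA;
- $(p,\dots,p)\in\mathbb R^N$;
- $(1,z,q)$ and $(a_i(\xi),t_i,p)$ for $0\le i\le d$, each in $\mathbb Q(\mathbb R)$;
- $(1-z,z,Au)$ and $(1,q,u)$, each in $\mathbb Q(H^{d+1})$.

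Every variable appears as a coordinate of some block, so these tuples of blocks form a closed affine subspace. The feasible set is bounded, because $0\le z\le1$, $q^2\le z$, $\|u\|^2\le q$ and $p^2\le a_i(\xi)t_i$. To obtain a Slater point, take $\xi\in\operatorname{ri}S$, $z=q=1/2$ and $u_i=\epsilon b_i$, with $\epsilon>0$ and then $p>0$ small.

The same inequalities show that $z=0$ forces $q$, $u$ and $p$ to vanish. Let $J(\xi)$ be the resulting tuple of blocks. Then (a) holds. Along the central path, $z$, $q$, $p$ and $\|u\|$ tend to zero. It therefore suffices to find the limit points of the block $\xi$.

*Part 4: the central path.* At $x(\mu)$, write $a_i=a_i(\xi)$ and put
$$m_i:=\frac{a_it_i}{a_it_i-p^2}>1,\qquad\omega_1:=\frac1{z-z^2-\|Au\|^2},\qquad\omega_2:=\frac1{q-\|u\|^2},\qquad\rho:=\frac{\omega_2}{\omega_1}.$$
Stationarity in $p$ gives $2\sum(m_i-1)=N$, so $m\in\Omega$. Stationarity in $\xi$ gives $\xi=\xi(m)$. Stationarity in $u_i$ and in $q$ gives
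$$2\omega_1A^2u_i+2\omega_2u_i=\frac{m_i}{t_i}\,b_i,\qquad\omega_2=\frac{2q}{z-q^2}.\tag{22}$$

Pairing the first equation with $u_i$ and summing over $i$ yields $2\omega_2\|u\|^2\le M$. Hence
$$1\le q\omega_2=1+\omega_2\|u\|^2\le1+M/2.$$
The second equation in (22) now gives $z\le3q^2$. Since $\omega_1\ge1/z$, we obtain $\rho\le z\omega_2\le3(1+M/2)\,q\to0$.

Solving the first equation in (22) for $u_i$ and pairing with $b_i$ gives $2\omega_2t_i^2=m_i\varphi_i(\rho)$. By the definition of $m_i$, we have $t_i=m_ip^2/((m_i-1)a_i)$. Therefore
$$\varphi_i(\rho)=2\omega_2\,p^4\,G_i(m),\qquad i=0,\dots,d.\tag{23}$$
By (21) and (23), the vector $G(m)$ is proportional to $G(\hat m(\zeta(T)))+o(1)$. In particular, the ratios of its entries are bounded as $\mu\downarrow0$.

The largest $m_i$ is at least $M/(d+1)>1$, so the corresponding entry $G_i(m)$ is bounded. Hence all entries of $G(m)$ are bounded, and $m$ stays in a compact subset of $\Omega$. Passing to convergent subsequences and using (20), we conclude that $m-\hat m(\zeta(T))\to0$. Thus $\xi-\zeta(T)\to0$.

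Finally, $T=-\frac12\log\rho(\mu)$ is continuous in $\mu$ and tends to infinity as $\mu\downarrow0$. So $\xi$ has the same limit points as $\zeta$, namely $\Gamma$. □

*Remark 6.1* For linear semidefinite programs in finite dimension, the limit can be described by auxiliary convex problems even without strict complementarity [12,14]. By Theorem 6.1, no problem with a unique solution can characterize the limit points over all algebras of finite rank.

## 7 Conclusions

For problems with a bounded feasible set and a Slater point, finiteness of the rank guarantees convergence of the primal central path exactly when $sv'(s)\to0$. Under strict complementarity, it does so exactly under hypothesis (H.3) of [7]. For the logarithmic, modified logarithmic and inverse barriers, convergence on all linear problems survives one infinite-dimensional Lorentz factor and is lost with two. For the logarithm, the limit points may then form an arbitrary continuum in the relative interior of a finite-dimensional solution set, provided that a suitable finite-dimensional factor is added. We have not treated dual paths or unbounded feasible sets.
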